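# A short proof of the Sidi–Shapira bounds for acceleration methods with initial iterations

Claude

*Autonomous unpublished manuscript*

For a diagonalizable matrix, the residual left by $n$ Richardson iterations and $k$ subsequent GMRES iterations is controlled by a polynomial min–max problem with weight $|\lambda|^n$. Sidi and Shapira enclosed the value of this problem between two expressions in Jacobi polynomials when the underlying set is a complex segment $[0,\beta]$, $\beta\neq0$, that avoids the point 1. A short self-contained proof of their theorem is given, for all integers $n,k\geqslant0$ and all such $\beta$. The essential step consists of Cauchy's estimate, a quadratic identity and the arithmetic–geometric mean inequality. A variant of this step gives their companion theorem for segments $[-\beta,\beta]$ that avoid 1.

## 1. Introduction

Consider a nonsingular $N\times N$ linear system

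$$Ax=b, \tag{1.1}$$

together with the Richardson iteration started from some vector $x_0$,

$$x_{j+1}=x_j+(b-Ax_j),\quad j=0,1,\ldots. \tag{1.2}$$

This iteration can be accelerated by the GMRES method of Saad and Schultz [6]. In the scheme GMRES$(n,k)$ of Sidi and Shapira [7], one computes $x_n$ from (1.2), performs $k$ steps of GMRES from $x_n$, and restarts from the resulting vector $s_{n,k}$.

The analysis of one such cycle leads to the quantity

$$\Gamma^D_{n,k}=\min_{q\in\mathcal P_k}\max_{\lambda\in D}\big|\lambda^nq(\lambda)\big|, \tag{1.3}$$

where $D\subset\mathbb C\setminus\{1\}$ is compact and $\mathcal P_k$ consists of the complex polynomials $q$ of degree at most $k$ with $q(1)=1$. The main result of [7], theorem 3.1 there, bounds $\Gamma^{[0,\beta]}_{n,k}$ on both sides in terms of Jacobi polynomials. Its lower bound comes from a least-squares problem, which is solved by Lagrange multipliers and the tabulated Jacobi norms. The difficulty lies in the upper bound, which amounts to the case $m=2n$ of the inequality

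$$t^{m/2}\big|P_k^{(0,m)}(2t-1)\big|\leqslant1,\quad 0\leqslant t\leqslant1,\quad m=0,1,2,\ldots. \tag{1.4}$$

Several routes to (1.4) are known. In [7] it is deduced from a theorem of Szegő on monotone weight functions [8, theorem 7.2], which is quoted without proof. It also follows once its left-hand side has been identified with the modulus of a matrix element of a unitary representation of $SU(2)$ (see [4, section 4]). Extensions to two parameters have been obtained from a product formula by Koornwinder, Kostenko and Teschl [4, theorem 5.1], and from contour and Sturm–Sonin estimates by Li [5].

The work closest to ours is that of Haagerup and Schlichtkrull [3, section 3], whose two-parameter inequality (20) contains (1.4). They apply Cauchy's formula to Rodrigues' formula on a suitable circle. They then express the logarithm of the modulus of the integrand as a function of the cosine of the polar angle, show that this function is concave, locate its maximum and evaluate it.

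Our purpose is to show that the theorem of [7] needs neither Szegő's theorem, nor group representations, nor this maximization. We use the circle of [3]. On it, the squared modulus of the normalized integrand is a product of $2k+m$ nonnegative numbers whose mean is exactly 1, and (1.4) follows at once. The use of the arithmetic–geometric mean inequality to bound a coefficient of a product of linear forms is also not new. It is the idea behind Gurvits's bound for permanents [2] and its extension by Aaronson and Hance [1, proposition 1 and lemma 3]. Our contribution is the short proof obtained by combining these two ideas, and a second circle on which the same argument applies to nonintegral $m$. No result of the cited papers is assumed in proving the bounds.

The paper is arranged as follows. Section 2 reduces both bounds to three properties of a sequence of polynomials. Section 3.1 completes the proof of the main theorem. Section 3.2 and the appendix treat the companion theorem for $D=[-\beta,\beta]$. For that case we claim only that the same method suffices, not that it is shorter than a proof of Szegő's theorem.

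## 2. Derivation of upper and lower bounds

Throughout, $n$ and $k$ are nonnegative integers. We first recall from [7] how (1.3) arises. Write $r(x)=b-Ax$, so that $r(x_n)=(I-A)^nr(x_0)$. The GMRES residual $r(s_{n,k})$ has the least Euclidean norm among the vectors $q(I-A)r(x_n)$, $q\in\mathcal P_k$. Hence, if $A=R\Lambda R^{-1}$ with $\Lambda$ diagonal and $D$ contains the spectrum of $I-A$, then

$$\big\|r(s_{n,k})\big\|\leqslant\|R\|\,\big\|R^{-1}\big\|\,\Gamma^D_{n,k}\,\big\|r(x_0)\big\|.$$

Now let $D=\beta J\subset\mathbb C\setminus\{1\}$, where $J$ is $[0,1]$ or $[-1,1]$ and $\beta\neq0$ is complex. Then $\zeta=1/\beta$ lies outside $J$, and the substitution $u(t)=q(\beta t)$ gives

$$\Gamma^D_{n,k}=|\beta|^n\min\big\{M(u)\colon\ \deg u\leqslant k,\ u(\zeta)=1\big\},\qquad M(u)=\max_{t\in J}\big|t^nu(t)\big|. \tag{2.1}$$

Let $\mathrm d\mu$ be Lebesgue measure on $J$, scaled to have total mass 1. Suppose that $u_0,\ldots,u_k$ are real polynomials, with $\deg u_j=j$, such that

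- (a) all zeros of $u_k$ lie in $J$;
- (b) $\int_Jt^{2n}u_iu_j\,\mathrm d\mu=\delta_{ij}/(2n+2j+1)$;
- (c) $M(u_k)\leqslant1$.

By (a), the polynomial $u=u_k/u_k(\zeta)$ is admissible in (2.1), and by (c) it satisfies $M(u)\leqslant1/|u_k(\zeta)|$. On the other hand, for any admissible $u=\sum_{j=0}^kc_ju_j$, property (b) gives

$$\sum_{j=0}^k\frac{|c_j|^2}{2n+2j+1}=\int_J\big|t^nu(t)\big|^2\,\mathrm d\mu\leqslant M(u)^2.$$

The Cauchy–Schwarz inequality, used as in the classical extremal problem for kernel polynomials [8, section 3.1], then yields

$$1=\bigg|\sum_{j=0}^kc_ju_j(\zeta)\bigg|^2\leqslant M(u)^2\sum_{j=0}^k(2n+2j+1)\big|u_j(\zeta)\big|^2.$$

Thus (a)–(c) imply

$$\frac{|\beta|^n}{\big\{\sum_{j=0}^k(2n+2j+1)|u_j(1/\beta)|^2\big\}^{1/2}}\leqslant\Gamma^D_{n,k}\leqslant\frac{|\beta|^n}{|u_k(1/\beta)|}. \tag{2.2}$$

## 3. Bounds for $\Gamma^D_{n,k}$

For real $m>-1$, the Jacobi polynomials that we need are defined by

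$$p_k(t)=P_k^{(0,m)}(2t-1)=\sum_{j=0}^k\binom kj\binom{k+m}j(t-1)^jt^{k-j}. \tag{3.1}$$

The binomial coefficients are positive, so $p_k$ has degree $k$. Also $p_k(1)=1$. By Leibniz's rule, (3.1) is the same as Rodrigues' formula

$$t^mp_k(t)=\frac{F^{(k)}(t)}{k!}\quad(t>0),\qquad F(z)=z^{k+m}(z-1)^k. \tag{3.2}$$

The zeros and the orthogonality follow from (3.2) in the standard way. The functions $F,F',\ldots,F^{(k-1)}$ vanish at 0 and at 1. Therefore Rolle's theorem places all $k$ zeros of $p_k$ in $(0,1)$, and $k$ integrations by parts show that $\int_0^1t^mp_ku\,\mathrm dt=0$ whenever $\deg u<k$. Taking $u=tp_k'-kp_k$, we find

$$1=\int_0^1\big(t^{m+1}p_k^2\big)'\,\mathrm dt=(m+2k+1)\int_0^1t^mp_k^2\,\mathrm dt.$$

Consequently,

$$\int_0^1t^mp_ip_j\,\mathrm dt=\frac{\delta_{ij}}{m+2j+1}. \tag{3.3}$$

### 3.1. The case $D=[0,\beta]\subset\mathbb C\setminus\{1\}$

We now prove (1.4). Here $m$ is a nonnegative integer, so $F$ is a polynomial. The case $k=0$ is clear, and by continuity we may assume $0<t<1$. For $k\geqslant1$ and complex $z$, put

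$$\theta=\frac k{k+m},\qquad U=\frac{|z|^2}t,\qquad V=\frac{|1-z|^2}{\theta(1-t)}.$$

Expand the two squares about $z=t$. In $U+\theta V$ the terms $\pm2\operatorname{Re}(z-t)$ cancel, leaving

$$U+\theta V=1+\frac{|z-t|^2}{t(1-t)}. \tag{3.4}$$

(This is Stewart's identity for the triangle with vertices $0,1,z$.) On the circle $|z-t|=\rho$, where $\rho^2=\theta t(1-t)$, it reads

$$(k+m)U+kV=2k+m.$$

Hence $U^{k+m}V^k\leqslant1$ on this circle, by the arithmetic–geometric mean inequality, and so

$$\big|F(z)\big|^2=t^m\rho^{2k}\,U^{k+m}V^k\leqslant t^m\rho^{2k}.$$

Cauchy's estimate for the derivative in (3.2) gives $t^m|p_k(t)|\leqslant t^{m/2}$, which is (1.4).

Take $m=2n$, $J=[0,1]$ and $u_j=p_j$. Property (a) was shown above, (b) is (3.3), and (c) is (1.4). Thus (2.2) holds, and we have proved the main theorem of [7].

**Theorem 3.1** (Sidi and Shapira). Let $n,k\geqslant0$ be integers, and let $\beta\neq0$ be a complex number such that $1\notin D=[0,\beta]$. Then

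$$\frac{|\beta|^n}{\big\{\sum_{j=0}^k(2n+2j+1)|P_j^{(0,2n)}(2/\beta-1)|^2\big\}^{1/2}}\leqslant\Gamma^D_{n,k}\leqslant\frac{|\beta|^n}{|P_k^{(0,2n)}(2/\beta-1)|}. \tag{3.5}$$

For real $\beta$ the two sides of (3.5) can be compared, as is done in [7]. In that case $\zeta>1$ or $\zeta<0$, and all terms of (3.1) have the same sign at $t=\zeta$. The $j$th term of $p_k(\zeta)$ is dominated in modulus by the $j$th term of $p_{k+1}(\zeta)$ if $\zeta>1$, and by its $(j+1)$st term if $\zeta<0$. Hence $|p_j(\zeta)|\leqslant|p_k(\zeta)|$ for $j\leqslant k$. Since $\sum_{j=0}^k(2n+2j+1)=(k+1)(2n+k+1)$, we obtain the following statement, which contains corollary 3.2 of [7].

**Corollary 3.2.** If $\beta$ is real, $\beta<1$ and $\beta\neq0$, then the upper bound in (3.5) exceeds $\Gamma^{[0,\beta]}_{n,k}$ by a factor of at most $\sqrt{(k+1)(2n+k+1)}$.

### 3.2. The case $D=[-\beta,\beta]\subset\mathbb C\setminus\{1\}$

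Write $k=2\nu+\varepsilon$ with $\varepsilon\in\{0,1\}$, and let $m=n+\varepsilon-\frac12$. Following [7], we choose

$$u_k(t)=t^\varepsilon p_\nu\big(t^2\big)=t^\varepsilon P_\nu^{(0,\,n+\varepsilon-1/2)}\big(2t^2-1\big),\quad k=0,1,\ldots. \tag{3.6}$$

This polynomial has degree $k$, and its zeros lie in $J=[-1,1]$. Thus (a) holds.

Two of these polynomials with opposite parities are orthogonal by symmetry. For equal parities, the substitution $y=t^2$ and (3.3) give

$$\frac12\int_{-1}^1t^{2n}u_{2i+\varepsilon}u_{2\nu+\varepsilon}\,\mathrm dt=\frac12\int_0^1y^mp_ip_\nu\,\mathrm dy=\frac{\delta_{i\nu}}{2n+2k+1}.$$

Thus (b) holds.

If $n\geqslant1$, then $m>0$ and $|t^nu_k(t)|=y^{m/2+1/4}|p_\nu(y)|$, so (c) follows from theorem A.1 in the appendix. If $n=0$, both $u_k$ and $P_k^{(0,0)}$ have degree $k$, are orthogonal on $[-1,1]$ with weight 1 to all polynomials of lower degree, and equal 1 at $t=1$. They therefore coincide, and (c) is the case $m=0$ of (1.4). From (2.2) we now obtain theorem 3.3 of [7].

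**Theorem 3.3** (Sidi and Shapira). Let $n,k\geqslant0$ be integers, and let $\beta\neq0$ be a complex number such that $1\notin D=[-\beta,\beta]$. With the polynomials $u_j$ of (3.6),

$$\frac{|\beta|^n}{\big\{\sum_{j=0}^k(2n+2j+1)|u_j(1/\beta)|^2\big\}^{1/2}}\leqslant\Gamma^D_{n,k}\leqslant\frac{|\beta|^n}{|u_k(1/\beta)|}. \tag{3.7}$$

**Remark.** The alternative upper bounds in [7, (3.16)] do not require the appendix. By (1.4), the polynomial $u(t)=t^\varepsilon P_\nu^{(0,n+\varepsilon)}(2t^2-1)$ satisfies $M(u)\leqslant1$. Using $u/u(\zeta)$ in (2.1), we get, under the assumptions of theorem 3.3,

$$\Gamma^D_{n,2\nu+\varepsilon}\leqslant\frac{|\beta|^{n+\varepsilon}}{|P_\nu^{(0,n+\varepsilon)}(2/\beta^2-1)|}.$$

We do not assert the lower bounds in [7, (3.16)], which are not part of either theorem and can fail for nonreal $\beta$. For $n=0$, $k=1$ and $\beta=2\mathrm i$ they would give $\Gamma^D_{0,1}\geqslant\sqrt2$, whereas $q\equiv1$ shows that $\Gamma^D_{0,1}\leqslant1$.

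## Appendix

### A.1. An estimate for nonintegral $m$

When $m$ is not an integer, the circle of section 3.1 may enclose the branch point of $F$ at the origin. We replace it by a circle that never does. The result is weaker by a factor $t^{1/4}$ than what Szegő's theorem gives, but it is exactly what section 3.2 requires.

**Theorem A.1.** For real $m\geqslant0$, every integer $k\geqslant0$ and $0\leqslant t\leqslant1$,

$$t^{m/2+1/4}\big|P_k^{(0,m)}(2t-1)\big|\leqslant1.$$

*Proof.* As before, we may assume $k\geqslant1$ and $0<t<1$. Keep the notation $\theta,U,V$, and put $\sigma=\sqrt{\theta(1-t)}<1$. The map $z=t/(1-v)$ carries the disc $|v|\leqslant\sigma$ conformally onto a disc in the open right half-plane, where the principal branch of $F$ is analytic. It sends 0 to $t$, and $z-t=vz$. By (3.2) and Cauchy's formula,

$$t^mp_k(t)=\frac1{2\pi\mathrm i}\oint_{|v|=\sigma}\frac{F(z)}{(z-t)^k}\,\frac{\mathrm dv}{v(1-v)}. \tag{A.1}$$

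On the contour, $|z-t|^2=\sigma^2|z|^2=\theta t(1-t)U$. Hence (3.4) becomes $U+\theta V=1+\theta U$, that is,

$$mU+kV=m+k.$$

The weighted arithmetic–geometric mean inequality gives $U^mV^k\leqslant1$, and so

$$\frac{|F(z)|^2}{|z-t|^{2k}}=t^m\,U^mV^k\leqslant t^m.$$

Insert this in (A.1), and apply Parseval's identity to the binomial series of $(1-v)^{-1/2}$. With $(a)_j=a(a+1)\cdots(a+j-1)$, we obtain

$$t^{m/2}\big|p_k(t)\big|\leqslant\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm d\varphi}{|1-\sigma\mathrm e^{\mathrm i\varphi}|}=\sum_{j=0}^\infty\bigg(\frac{(1/2)_j}{j!}\bigg)^2\sigma^{2j}\leqslant\sum_{j=0}^\infty\frac{(1/4)_j}{j!}\,\sigma^{2j}=\big(1-\sigma^2\big)^{-1/4}.$$

The second inequality holds term by term, because $(l+\frac12)^2\leqslant(l+\frac14)(l+1)$ for $l\geqslant0$. Since $1-\sigma^2\geqslant t$, the theorem follows. □
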